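# Fair Shares Under Cardinality Constraints with Changing Rivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of indivisible items among agents with additive valuations, where the items are split into categories and each agent has her own limit, possibly zero, on the number of items she may take from each category. An agent may then face different rivals in every category. Her proportional share is the value of her limit-weighted fraction of each category. We show that whenever the limits leave room for all items, there is a complete feasible allocation in which every agent reaches this share after at most one swap within a category. This holds for goods, chores and mixtures of the two, and no fixed fraction of a swap is enough. The allocation can be found in polynomial time, and can be randomized so that everyone receives her full share in expectation. The algorithm alternates between *ordering* an instance and a new reduction, *folding*.

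When every category has exactly $n$ participants with a common limit, each agent has an ordinary maximin share (MMS). We show that the best MMS approximation is then between $2-1/n$ and $2$ for chores, and between $1/(n+1)$ and $1/n$ for goods. If $n$ is a power of two, it is exactly $2-1/n$ and $1/n$, respectively.

## 1 Introduction

Resources that are to be shared fairly often come in categories, with a limit on how much of each category one recipient can use. Such *cardinality constraints* were introduced by Biswas and Barman [6]. Hummel and Hetland [16] illustrate them with a conference that has parallel tracks. The seats in one time slot form a category, and a participant can use at most one of them. For $n$ agents, they show how to give everyone $n/(2n-1)$ of her *maximin share* (MMS) [8] when the items are goods, and at most $(2n-1)/n$ times her MMS when they are chores. They also obtain the $1$-out-of-$(2n-1)$ MMS for goods.

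In this model, the same agents compete in every category. At an actual conference, some people come for one day and others stay all week, so a participant meets different rivals in different time slots. The same happens when duties are divided within overlapping committees, or when lanes are assigned in a series of races with different fields. What is a participant still owed, and how much of it can be guaranteed?

The known algorithms do not answer this. Bag filling builds a bundle and hands it to whoever first accepts it. Envy-cycle elimination moves whole bundles between agents. Both need a bundle made for one agent to be usable by another. Dividing each category fairly on its own is not enough either, as the same agent may be unlucky in all of them.

In this paper, we ask whether share guarantees under cardinality constraints depend on the rivals staying the same. The additive guarantee behind bag filling turns out not to depend on this, whereas the multiplicative guarantee for goods does.

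### 1.1 Contributions

We let every agent have her own threshold in every category, and assume only that valuations are additive and that the thresholds leave room for all items. Our main result (Theorem 1) is a polynomial-time algorithm that finds a complete feasible allocation in which each agent is within one swap of her proportional share. The bound is independent of the number of agents, the number of categories and the pattern of participation. No fixed fraction of a swap can replace it (Example 1). With random choices, the same algorithm gives each agent at least her proportional share of every category in expectation. To our knowledge, this combination is new even when all agents have the same thresholds.

The algorithm rests on a reduction that we call *folding*. In an ordered instance, we couple the best item of each category with the worst, the second best with the second worst, and so on, and replace the values in each couple by their average. This halves the range of values in every category. We show that an allocation for the folded instance can be converted back without reducing what any agent can reach with one swap. Ordering and folding repeatedly leads to an instance where any allocation will do.

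We then turn to *$n$-regular* instances, where each category has exactly $n$ participants, who have the same threshold in it. Each agent then sees an ordinary $n$-agent instance and has an ordinary MMS. Only the identity of her rivals varies. The table summarizes Theorems 2–5. All positive results take polynomial time.

| | Same rivals: guarantee in [16] | $n$-regular: best possible | $n$-regular, $n$ a power of two: best possible |
|---|---|---|---|
| Goods | $n/(2n-1)$ | between $1/(n+1)$ and $1/n$ | $1/n$ |
| Chores | $2-1/n$ | between $2-1/n$ and $2$ | $2-1/n$ |

The ordinal guarantee for goods survives almost unchanged. In $n$-regular instances, every agent can be given her $1$-out-of-$2n$ MMS, and her $1$-out-of-$(2n-1)$ MMS if $n$ is a power of two.

### 1.2 Related Work

Kinoshita and Igarashi [17] extend the multi-category guarantees of [16] to lower quotas. Other recent work considers richer matroid constraints [4, 13]. In these papers, all agents are subject to the same constraint. The same is true of repeated matching among a fixed set of agents [1, 10]. Fairness up to a swap has been studied for envy by Caragiannis and Narang [10] and, in a related form, by Shoshan et al. [20].

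The closest model is that of Dror et al. [14], who allow agent-specific thresholds and seek feasible envy-freeness up to one good. They obtain it for at most two categories, for two agents, for identical valuations and for binary valuations. That criterion does not imply a share guarantee when rivals change. An agent who shares one good with each of many rivals may lose them all and still envy nobody by more than one good.

Our share is the one used in the carpool problem of Fagin and Williams [15], where each of the $n$ people on a trip owes $1/n$ of the driving. This corresponds to categories with a single item of nonzero value. That case is covered by the rounding methods of Shmoys and Tardos [19], Bezáková and Dani [5] and Budish et al. [9], which lose at most one item per agent. These methods constrain how many of her top items an agent receives. Such constraints cross the categories, so the methods do not extend directly to general cardinality constraints. Cookson et al. [12] obtain lotteries that are envy-free and efficient ex ante, and proportional up to one good ex post, for goods with copies and for balanced allocations.

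Several of our ingredients are known. Ordered instances are due to Bouveret and Lemaître [7], and their category-wise form to [16]. Coupling the best item with the worst is the MMS partition used in [16] for threshold two. Our conversion step combines the sorted slots of [19] with the familiar orientation of paths and cycles. Errors that halve from one round to the next also appear in the rounding argument of Lovász et al. [18]. What is new is to treat the folded instance as an instance of the same problem, which may be ordered and folded again.

## 2 Preliminaries

An instance $I=\langle N,M,V,C\rangle$ has a set $N$ of agents, a set $M$ of items and an additive valuation $v_i:2^M\to\mathbb R$ for each agent. The items are *goods* if all values are nonnegative and *chores* if all are nonpositive. Until Section 6, we make no assumption about signs. Statements about running time assume rational values.

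The items are partitioned into nonempty categories $C_1,\dots,C_\ell$. Agent $i$ has a *threshold* $k_{ih}\in\{0,\dots,|C_h|\}$ for category $C_h$, and *participates* in it if $k_{ih}>0$. An *allocation* is a partition $A=\langle A_i\rangle_{i\in N}$ of $M$ with $|A_i\cap C_h|\le k_{ih}$ for all $i$ and $h$. Thus all our allocations are complete and feasible. We write $K_h=\sum_i k_{ih}$ and assume $K_h\ge|C_h|$, which is exactly the condition for an allocation to exist.

**Definition 1.** The *proportional share* of agent $i$ is
$$\pi_i=\sum_{h=1}^{\ell}\frac{k_{ih}}{K_h}\,v_i(C_h).$$

If all agents have the same thresholds, this is the usual share $v_i(M)/|N|$.

An instance is *full* if $|C_h|=K_h$ for all $h$. Each agent then receives exactly $k_{ih}$ items from $C_h$. Any instance can be made full by adding dummy items of value zero. This does not change the shares, and keeps the size polynomial. We assume from now on that it has been done, and let $m=|M|$.

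The *spread* $\delta_i$ of agent $i$ is the largest difference $v_i(x)-v_i(y)$ between two items of one category in which she participates. A *swap* replaces an item of her bundle by an item of the same category outside her bundle. We let $u_i(A_i)$ be the highest value she can reach from $A_i$ by at most one swap. Clearly,
$$v_i(A_i)\le u_i(A_i)\le v_i(A_i)+\delta_i. \tag{1}$$

**Definition 2.** An allocation $A$ is *proportional up to one swap* if $u_i(A_i)\ge\pi_i$ for every agent $i$.

A swap involving a dummy amounts to adding or dropping one real item. For goods, and for chores, Definition 2 implies proportionality up to one item [11]. It also requires the improved bundle to respect the agent's thresholds. We cannot ask for much more.

**Example 1.** Take $n$ agents and one category with threshold $1$, in which $n-1$ items are worth $1$ and one item is worth $0$. Some agent receives $0$, which is $(1-1/n)\delta_i$ below her share. Hence no constant $c<1$ allows the guarantee $v_i(A_i)\ge\pi_i-c\,\delta_i$ in all instances.

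## 3 Ordered Instances

An instance is *ordered* if every category can be listed as $c_1,\dots,c_{K_h}$ so that $v_i(c_1)\ge\dots\ge v_i(c_{K_h})$ for all agents $i$. Following [7, 16], we order an instance $I$ by letting $v'_i(c_r)$ be agent $i$'s $r$th highest value in the category. The resulting instance $I'$ has the same shares and spreads.

An allocation $A'$ for $I'$ is converted back by a *draft* in each category. For $r=1,\dots,K_h$, the holder of $c_r$ picks her favorite remaining item of $C_h$. Each agent breaks ties according to a fixed ranking. Everyone keeps her number of items in each category, so the result is an allocation for $I$.

It is known that the draft does not lower anyone's value. We need the same for the value after one swap.

**Lemma 1.** *Let $A$ be obtained from $A'$ by the draft. For every agent $i$ and category $C_h$,*
$$v_i(A_i\cap C_h)\ge v'_i(A'_i\cap C_h)\qquad\text{and}\qquad u_i(A_i)\ge u'_i(A'_i).$$

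*Proof.* Fix $i$ and $h$, and let $T_t$ be the first $t$ items of $C_h$ in her ranking. Say that $S\subseteq C_h$ *dominates* a set $Q$ of positions if $|S|=|Q|$ and $|S\cap T_t|\ge|Q\cap\{1,\dots,t\}|$ for all $t$. In that case $v_i(S)\ge\sum_{r\in Q}v'_i(c_r)$.

Let $P$ be the set of her turns in $C_h$. At turn $r$, only $r-1$ items are gone, so she picks an item of $T_r$. The items picked at any set $Q\subseteq P$ of turns therefore dominate $Q$. Taking $Q=P$ gives the first inequality.

For the second, suppose that her best swap in $I'$ replaces $c_p$ by $c_q$ in $C_h$. (If no swap helps, the first inequality suffices.) Let $S$ be the items she picks at the turns in $P\setminus\{p\}$, and let $g$ be her first-ranked item in $C_h\setminus S$. For every $t$,
$$|(S\cup\{g\})\cap T_t|=\min\{t,\ |S\cap T_t|+1\}.$$
Since $S$ dominates $P\setminus\{p\}$, it follows that $S\cup\{g\}$ dominates $(P\setminus\{p\})\cup\{q\}$. The set $S\cup\{g\}$ is at most one swap away from $A_i\cap C_h$. Applying the first inequality to the other categories completes the proof. ∎

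## 4 Folded Instances

Ordering aligns the agents' preferences within each category, but does not bring the values any closer together. Our second reduction does.

**Definition 3.** Let $I$ be an ordered instance. In a category $c_1,\dots,c_{K}$, the sets $\{c_r,c_{K+1-r}\}$ are called *couples*. If $K$ is odd, the middle item is a couple by itself. The *folded instance* $I^\circ$ has the same items and thresholds as $I$, with values
$$v_i^\circ(c_r)=\tfrac12\bigl(v_i(c_r)+v_i(c_{K+1-r})\bigr).$$

For an item $x$, let $x^+$ and $x^-$ be the first and the last item of its couple. Two different couples of one category are always nested. If the couple of $x$ is the outer one and that of $y$ is the inner one, then
$$v_i(x^+)\ge v_i(y^+)\ge v_i(y^-)\ge v_i(x^-)$$
and
$$2\bigl(v_i^\circ(x)-v_i^\circ(y)\bigr)=\bigl(v_i(x^+)-v_i(y^+)\bigr)-\bigl(v_i(y^-)-v_i(x^-)\bigr). \tag{2}$$

**Lemma 2.** *Folding preserves each agent's total value for each category, and hence her share. Her spread in $I^\circ$ is at most $\delta_i/2$.*

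*Proof.* The total value of each couple is unchanged, and its items receive equal values. In a category where $i$ participates, the right-hand side of (2) is the difference of two numbers in $[0,\delta_i]$. ∎

The folded instance is usually not ordered, as agents may disagree on whether an outer couple is better than an inner one.

Now let $B$ be an allocation for $I^\circ$. A couple is *shared* if its two items are held by different agents. Both holders have been credited with the average value. In $I$, one of them must *win* the couple and receive $x^+$, while the other *loses* it and receives $x^-$. The *stake* of a holder $i$ is $v_i(x^+)-v_i(x^-)\ge0$. Algorithm 1 decides all shared couples together.

> **Algorithm 1** Unfold an allocation
>
> **Input:** Ordered instance $I$ and allocation $B$ for $I^\circ$
> **Output:** Allocation $A$ for $I$
>
> 1. Each agent lists her shared couples, from all categories, by nonincreasing stake. She groups the first with the second, the third with the fourth, and so on. The last may form a group alone.
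> 2. Form a multigraph with one vertex per group. Each shared couple is an edge between the two groups that contain it, one for each holder.
> 3. Every component is a path or a cycle. Direct it consistently, choosing one of the two directions by a fair coin.
> 4. Each shared couple is won by the agent at the head of its edge. All other items stay with their holders.

The components are paths and cycles because the graph has no loops and no degree above two. In every group of two couples, the agent wins one and loses the other. She also keeps her number of items from every couple, so the output is an allocation.

**Lemma 3.** *For every agent $i$, the output of Algorithm 1 satisfies the following.*

*(a) For all outcomes of the coins, $v_i(A_i)\ge v_i^\circ(B_i)-\delta_i/2$.*

*(b) For all outcomes of the coins, $u_i(A_i)\ge u_i^\circ(B_i)$.*

*(c) For each category, $\mathbb E[v_i(A_i\cap C_h)]=v_i^\circ(B_i\cap C_h)$.*

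*Proof.* Let $d_1\ge\dots\ge d_t$ be her stakes, in the order of her list. Put $\sigma_s=1$ if she wins the $s$th couple and $\sigma_s=-1$ if she loses it. Then
$$v_i(A_i)=v_i^\circ(B_i)+\tfrac12X,\qquad\text{where } X=\sum_s\sigma_sd_s. \tag{3}$$
The same identity holds within each category. Every edge has each direction with probability $1/2$, which proves (c).

For any numbers $a\ge a_1\ge\dots\ge a_t\ge0$, the grouping gives
$$\sum_s\sigma_sa_s\ \ge\ -a_1+a_2-a_3+a_4-\cdots\ \ge\ -a. \tag{4}$$
Taking $a_s=d_s$ and $a=\delta_i$ proves (a).

For (b), let $G=u_i(A_i)-v_i(A_i)$ be the gain from her best swap in $I$. Let $D$ be the maximum of $G$ and the stakes of the couples she wins. We show that
$$X\ge D-2G\qquad\text{and}\qquad u_i^\circ(B_i)-v_i^\circ(B_i)\le D/2. \tag{5}$$
Together with (3), this gives
$$u_i(A_i)=v_i^\circ(B_i)+X/2+G\ \ge\ v_i^\circ(B_i)+D/2\ \ge\ u_i^\circ(B_i).$$

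*First inequality of (5).* If she loses a couple, she can swap its worse item for its better one. Every lost stake is therefore at most $G$. Apply (4) with $a_s=\min\{d_s,G\}$ and $a=G$. Restoring the true stakes changes only terms that she has won, and adds at least $D-G$. Hence $X\ge-G+(D-G)$.

*Second inequality of (5).* Consider a swap of $x\in B_i$ for $y\notin B_i$ in $I^\circ$, and let $\Delta=2(v_i^\circ(y)-v_i^\circ(x))$. We must show that $\Delta\le D$. If $x$ and $y$ belong to the same couple, then $\Delta=0$. Otherwise, since unfolding preserves her number of items from each couple, $A_i$ contains an item $x'$ of the couple of $x$ and misses an item $y'$ of the couple of $y$. There are two cases.

Suppose that the couple of $y$ is the outer one. By (2), with the roles of $x$ and $y$ exchanged, $\Delta\le v_i(y^+)-v_i(x^+)$. If $y^+\notin A_i$, swapping $x'$ for $y^+$ gains at least this much, so $\Delta\le G$. If $y^+\in A_i$, then $y'=y^-$, so she has won the couple of $y$. Its stake is $v_i(y^+)-v_i(y^-)\ge\Delta$.

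Suppose that the couple of $x$ is the outer one. By (2), $\Delta\le v_i(y^-)-v_i(x^-)$. If $x^-\in A_i$, swapping $x^-$ for $y'$ gains at least this much, so $\Delta\le G$. If $x^-\notin A_i$, then $x'=x^+$, so she has won the couple of $x$. Its stake is $v_i(x^+)-v_i(x^-)\ge\Delta$.

In every case, $\Delta\le D$. ∎

## 5 Share Results under Personal Thresholds

By Lemmas 1 and 3(b), neither reduction costs anything when bundles are judged after one swap. We may therefore apply them as often as we like, as is done in Algorithm 2.

> **Algorithm 2** Allocate by repeated folding
>
> **Input:** Full instance $I_0$ and a number of rounds $L$
> **Output:** Allocation $A$ for $I_0$
>
> 1. For $j=0,\dots,L-1$, let $I'_j$ be the ordered version of $I_j$, and let $I_{j+1}$ be the folded version of $I'_j$.
> 2. Choose a starting allocation $B$ for $I_L$, and let $A=B$.
> 3. For $j=L-1,\dots,0$, unfold $A$ to an allocation for $I'_j$, and convert the result to an allocation $A$ for $I_j$ by the draft.
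> 4. Return $A$.

The process need not reach an instance with constant values. For example, the values $(1,0,0)$ become $(\frac12,\frac12,0)$ and then $(\frac12,\frac14,\frac14)$, after sorting, and never become equal. It is enough that they come close. We write $v_i^L$ for the valuations in $I_L$, while $v_i$, $u_i$ and $\delta_i$ refer to $I_0$.

**Lemma 4.** *For any starting allocation $B$, any outcome of the coins and any agent $i$,*
$$u_i(A_i)\ \ge\ v_i^L(B_i)\ \ge\ \pi_i-m\,\delta_i\,2^{-L}$$
*and*
$$v_i(A_i)\ \ge\ v_i^L(B_i)-(1-2^{-L})\,\delta_i .$$

*Proof.* By Lemmas 1 and 3(b), the value after one swap never decreases in step 3. This gives the first inequality.

By Lemma 2, her share in $I_j$ is $\pi_i$ and her spread is at most $\delta_i2^{-j}$. Each of her at most $m$ items in $B$ is thus within $\delta_i2^{-L}$ of the average of its category. These averages sum to $\pi_i$, which gives the second inequality.

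Finally, by Lemmas 1 and 3(a), round $j$ lowers her value by at most $\delta_i2^{-j-1}$. Summing over $j$ gives the third. ∎

We can now prove the main result.

**Theorem 1.** *Every instance with additive valuations and $K_h\ge|C_h|$ for all $h$ has an allocation that is proportional up to one swap, and one can be found in polynomial time. Moreover, a randomized polynomial-time algorithm always returns such an allocation and satisfies*
$$\mathbb E[v_i(A_i\cap C_h)]\ \ge\ \frac{k_{ih}}{K_h}\,v_i(C_h)\qquad\text{for all } i \text{ and } h.$$

*Proof.* There are finitely many allocations, so the positive values of $\pi_i-u_i(A_i)$ are bounded away from zero. By Lemma 4, none of them can occur once $L$ is large enough. This proves existence for arbitrary real values.

For rational values, scale each valuation to be integral. Then $u_i(A_i)$ is an integer, and $\pi_i$ is a multiple of $1/\prod_hK_h$, where $\prod_hK_h\le2^m$. A positive value of $\pi_i-u_i(A_i)$ is therefore at least $2^{-m}$. It suffices to take
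$$L=m+1+\lceil\log_2(m\delta)\rceil,\qquad\text{where }\delta=\max\{1,\max_i\delta_i\}. \tag{6}$$
The values in $I_j$ are multiples of $2^{-j}$, and their absolute values do not exceed the largest one in $I_0$. All numbers thus have polynomial length, and each of the $L$ rounds takes polynomial time. Any choice of $B$ and of the coins works, so the algorithm can be made deterministic.

For the last statement, choose $B$ by dealing the items of each category uniformly at random, $k_{ih}$ of them to agent $i$. Ordering and folding preserve category totals, so her expected value from $C_h$ in $I_L$ is $(k_{ih}/K_h)\,v_i(C_h)$. By Lemmas 1 and 3(c), this expectation does not decrease in step 3. ∎

By (1), every agent receives at least $\pi_i-\delta_i$. For the usual model of cardinality constraints, we get the following.

**Corollary 1.** *If all agents have the same thresholds, there is a lottery over allocations that is proportional in expectation and in which every outcome is proportional up to one swap. It can be sampled in polynomial time.*

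## 6 Maximin Shares in Regular Instances

An instance is *$n$-regular* if every category $C_h$ has exactly $n\ge2$ participants, all with the same threshold $k_h$. The total number of agents is unrestricted. Let $M_i$ be the union of the categories in which agent $i$ participates. Her *maximin share* is
$$\mu_i=\max_{\langle P_1,\dots,P_n\rangle}\ \min_{1\le s\le n}v_i(P_s),$$
where the maximum is over all partitions of $M_i$ into $n$ bundles with at most $k_h$ items from each $C_h$. When $|N|=n$, this is the definition in [16]. Averaging gives $\mu_i\le v_i(M_i)/n=\pi_i$.

An allocation is an *$\alpha$-approximate MMS allocation* if $v_i(A_i)\ge\alpha\mu_i$ for all $i$. For goods, the *$1$-out-of-$d$ MMS* is defined like $\mu_i$, with $d\ge n$ bundles.

We first sharpen the additive bound in two situations.

**Lemma 5.** *In an $n$-regular instance, each of the following can be found in polynomial time.*

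*(a) If $n$ is a power of two, an allocation with $v_i(A_i)\ge\pi_i-(1-1/n)\delta_i$ for all $i$.*

*(b) For any $n$, an allocation with $v_i(A_i)\ge\pi_i-\delta_i$ for all $i$, in which every agent whose values all lie in $\{0,1\}$ receives at least $\lfloor\pi_i\rfloor$.*

*Proof sketch (full proof in the appendix).* Split each category into parts of $n$ items. If $n$ is a power of two, every agent's values within each part are constant after $\log_2n$ rounds. For (b), choose the starting allocation by an integral flow. ∎

For the rest of this section, the items are goods. We use the *truncated proportional share* of Babaioff et al. [2]. Let $\tau_i(d)$ be the largest $t\ge0$ such that
$$\sum_{g\in M_i}\min\{v_i(g),t\}\ge dt.$$
It equals $\min_{0\le b<d}R_b/(d-b)$, where $R_b$ is her value for $M_i$ without her $b$ best goods, so it is easy to compute. If $M_i$ can be split into $d$ bundles worth at least $t$ each, the bundles remain worth at least $t$ when values are truncated at $t$. Hence $\tau_i(d)$ is at least her $1$-out-of-$d$ MMS.

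**Theorem 2.** *In an $n$-regular instance of goods, a $1/(n+1)$-approximate MMS allocation and a $1$-out-of-$2n$ MMS allocation can each be found in polynomial time. If $n$ is a power of two, these improve to $1/n$ and $1$-out-of-$(2n-1)$.*

*Proof.* Truncate the values of each agent $i$ at $\tau_i(d)$. Her share is then at least $(d/n)\tau_i(d)$ and her spread is at most $\tau_i(d)$. With $d=2n$, Theorem 1 gives her at least $\tau_i(2n)$. If $n$ is a power of two, Lemma 5(a) gives her at least $\frac{d-n+1}{n}\tau_i(d)$. Taking $d=n$ and $d=2n-1$ proves the two improved bounds.

It remains to obtain $1/(n+1)$ for general $n$. Let $t_i=\tau_i(n)/(n+1)$. Agents with $t_i=0$ are satisfied by any bundle. For any other agent, let $b$ be the number of goods in $M_i$ that are worth at least $t_i$ to her.

If $b\ge n$, change her values to $1$ for these goods and $0$ for the rest. Her share is then at least $1$.

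If $b\le n-1$, truncate her values at $t_i$. The goods of $M_i$ worth less than $t_i$ have total value $R_b\ge(n-b)\tau_i(n)$. Her truncated total is therefore at least
$$b\,t_i+(n-b)(n+1)\,t_i\ \ge\ 2n\,t_i.$$
Her share is at least $2t_i$ and her spread is at most $t_i$.

Apply Lemma 5(b) to the modified instance. In both cases, the agent receives a bundle whose true value is at least $t_i\ge\mu_i/(n+1)$. ∎

The fraction $1/n$ is far below the $1/2$ that is available with fixed rivals, but it cannot be improved. The following construction, and the one for chores in Section 7, are in the style of integrality-gap examples for configuration LPs [3, 21]. In both, every category contains one real item and has threshold $1$.

**Theorem 3.** *For every $n\ge2$, there is an $n$-regular instance of goods with no $\alpha$-approximate MMS allocation for any $\alpha>1/n$.*

*Proof.* There are $n$ *leaders*, who together participate in $n-1$ common goods, each worth $1$ to them. Each leader also has her own *team*, consisting of $n-1$ further agents and $n$ further goods. The participants in these goods are the leader and the team members. Each is worth $1/n$ to the leader and $1$ to the members.

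Every agent has MMS $1$. A member puts one good in each bundle. A leader puts each common good in a bundle of its own, and all her team's goods in the last bundle.

If every agent receives positive value, each member holds a good, so each leader holds at most one good from her team. Some leader receives no common good, and her value is at most $1/n$. ∎

## 7 Fair Allocation of Chores

For chores, values and shares are nonpositive, and we want $\alpha\ge1$ to be as small as possible. Here the guarantee of [16] carries over to changing rivals, with a loss of at most $1/n$ in the ratio.

**Theorem 4.** *In an $n$-regular instance of chores, a $2$-approximate MMS allocation can be found in polynomial time. It can also be drawn from a lottery that is proportional in expectation. If $n$ is a power of two, a $(2-1/n)$-approximate MMS allocation can be found in polynomial time.*

*Proof.* The worst chore in $M_i$ belongs to some bundle of every partition, and its disutility is at least $\delta_i$. Hence $\mu_i\le-\delta_i$. As also $\mu_i\le\pi_i$, every allocation returned in Theorem 1 satisfies
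$$v_i(A_i)\ge\pi_i-\delta_i\ge2\mu_i.$$
If $n$ is a power of two, Lemma 5(a) gives $v_i(A_i)\ge(2-1/n)\mu_i$ in the same way. ∎

**Theorem 5.** *For every $n\ge2$, there is an $n$-regular instance of chores with no $\alpha$-approximate MMS allocation for any $\alpha<2-1/n$.*

*Proof.* There are $n$ leaders, who together participate in one common chore of value $-1$. Each leader has $n-1$ teams. A team consists of $n-1$ further agents and $n$ further chores, whose participants are the leader and the team members. Each of these chores has value $-1/n$ to the leader and $-1$ to the members.

Every agent has MMS $-1$. A member puts one chore in each bundle. A leader uses one bundle for the common chore and one for the chores of each team.

In an $\alpha$-approximate MMS allocation with $\alpha<2$, no member holds two chores. Each leader therefore holds at least one chore from each of her teams. The leader who receives the common chore has value at most $-1-(n-1)/n$. ∎

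## 8 Discussion

Proportionality up to one swap needs neither common thresholds nor a common set of participants. It also needs no common ranking of items across categories. The rankings within categories, restored after each fold, are enough.

The MMS guarantees behave differently from one another. For goods, bag filling relies on first removing each large good together with an agent who wants it. This is harmless when all agents take part in all categories, and Theorem 3 shows that nothing can take its place when they do not. For chores, the ratio remains about $2$, and is then essentially optimal. We have not improved the ratios in the model with fixed rivals. Theorem 5 shows that any improvement on $2-1/n$ for chores in that model must use the fact that the rivals are the same.

Two questions remain open here. First, when $n$ is not a power of two, our MMS bounds differ by a lower-order term. Extending Lemma 5(a) to all $n$ would close both gaps. Second, our shares come from dividing each category in proportion to the thresholds, and the ordering step relies on this. We do not know whether an arbitrary feasible fractional allocation can be rounded with a loss of a constant number of swaps per agent.

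## Appendix

### A Omitted Proof from Section 6

*Proof (of Lemma 5).* Split each full category $C_h$ arbitrarily into $k_h$ categories of $n$ items, with the same participants and threshold $1$. The shares are unchanged, the spreads do not increase, and every allocation for the new instance is an allocation for the old one. We may therefore assume that each category has $n$ items and threshold $1$.

*(a)* Let $n=2^L$. We claim that for each agent and each category of $I_j$, with $j\le L$, every value occurs a multiple of $2^j$ times. This is trivial for $j=0$.

Suppose that it holds for some $j<L$. In $I'_j$, the category consists of $2^{L-j}$ blocks of $2^j$ consecutive positions, and her values are constant on each block. The number of blocks is even, so the map $r\mapsto n+1-r$ sends each block to a different block. After folding, all $2^{j+1}$ items of these two blocks have the same value. This proves the claim.

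In $I_L$, each agent is thus indifferent between the items of any one category, and every starting allocation gives $v_i^L(B_i)=\pi_i$. The last inequality of Lemma 4 now gives $v_i(A_i)\ge\pi_i-(1-1/n)\delta_i$.

*(b)* Call an agent *binary* if her values all lie in $\{0,1\}$. Scale the valuations of the other agents to be integral, and choose $L$ as in (6). By the proof of Theorem 1, any starting allocation leads to $v_i(A_i)\ge\pi_i-\delta_i$ for all $i$. We choose one that favors the binary agents.

In $I_L$, the values of a binary agent $i$ are multiples of $2^{-L}$, and her spread is at most $2^{-L}$. In each category $C_h$ where she participates, she therefore values some set $H_{ih}$ of *high* items at $a_{ih}+2^{-L}$ and the other items at $a_{ih}$, for some number $a_{ih}$. With $q_i=\sum_h|H_{ih}|/n$, we have
$$\pi_i=\sum_ha_{ih}+2^{-L}q_i,$$
where both sums range over her categories.

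Build a network with an arc of capacity $\lfloor q_i\rfloor$ from a source to each binary agent $i$. Add arcs of capacity $1$ from $i$ to a node $(i,h)$ for each of her categories, from $(i,h)$ to each item in $H_{ih}$, and from each item to a sink.

Send $\lfloor q_i\rfloor/(nq_i)\le1/n$ units along each path through agent $i$, or nothing if $q_i=0$. This saturates all source arcs. It respects the other capacities, since $|H_{ih}|\le n$ and each item has $n$ participants. Hence an integral flow saturates all source arcs, and can be found in polynomial time.

The flow assigns $\lfloor q_i\rfloor$ high items to each binary agent, at most one from each category. In each category, the number of unassigned items equals the number of participants without an item, so we can complete the assignment to a starting allocation $B$. For a binary agent,
$$v_i^L(B_i)\ \ge\ \sum_ha_{ih}+2^{-L}\lfloor q_i\rfloor\ >\ \pi_i-2^{-L}.$$
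Since $\delta_i\le1$, Lemma 4 gives
$$v_i(A_i)>\pi_i-2^{-L}-(1-2^{-L})=\pi_i-1.$$
Her value is an integer, so it is at least $\lfloor\pi_i\rfloor$. ∎
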